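# Sinkhorn's Algorithm Converges at the Optimal Linear Rate on Riemannian Manifolds

Claude

*Autonomous unpublished manuscript*

## Abstract

We analyze Sinkhorn's algorithm for entropic optimal transport with regularization $\varepsilon$ on a Riemannian manifold. The cost may be the squared geodesic distance or, as in the Schrödinger bridge problem, derived from the heat kernel. We prove that every iteration contracts the Kullback-Leibler divergence from the optimal plan by a factor $1-\Omega(\varepsilon)$, and that this order is optimal. The second marginal is arbitrary. Up to a bounded perturbation, the first marginal needs only a Poincaré inequality and a curvature lower bound, which may be negative. The constants are explicit. They are dimension-free for Lipschitz semiconcave costs, and need no sectional curvature bound for the heat kernel. We extend the rate to empirical marginals and, after a polynomial burn-in, to unbounded Euclidean marginals under a log-Sobolev inequality.

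## 1 Introduction

Let $\mu$ be a probability measure on a Riemannian manifold $(M,g)$, and $\nu$ a probability measure on a Polish space $\mathcal Y$, typically $M$ itself. We study the computation of the entropic optimal transport plan

$$\pi^*=\operatorname*{argmin}_{\pi\in\mathcal C(\mu,\nu)}\ \int c\,d\pi+\varepsilon\,\mathrm{KL}(\pi\,\|\,\mu\otimes\nu),\tag{1}$$

where $\mathcal C(\mu,\nu)$ is the set of couplings. The standard solver is Sinkhorn's algorithm (Cuturi, 2013). On curved domains it is often run with the heat kernel in the role of $e^{-c/\varepsilon}$ (Solomon et al., 2015). In that form it is the outer loop of generative models based on Schrödinger bridges (De Bortoli et al., 2021; Thornton et al., 2022). Applications call for small $\varepsilon$, so the dependence of the convergence rate on $\varepsilon$ is the main concern.

For bounded costs, the classical analyses give a contraction factor $1-e^{-\Theta(1/\varepsilon)}$ (Franklin and Lorenz, 1989; Carlier, 2022; Aubin-Frankowski et al., 2022). Léger (2021) and Ghosal and Nutz (2025) avoid the exponential constant, at the price of a sublinear rate. See Del Moral and Jasra (2026) for a recent overview.

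Linear rates with polynomial dependence on $\varepsilon$ are more recent, and mostly Euclidean. Chizat et al. (2024) obtained $1-\Omega(\varepsilon^2)$ for bounded semiconcave costs when $\mu$ has a bounded log-density on a convex set. They improved this to $1-\Omega(\varepsilon)$ under further hypotheses, in cases that include log-concave $\mu$ with bilinear cost, and showed that this order is attained by Gaussians. Conforti et al. (2023) and Chiarini et al. (2024) treated unbounded problems under various convexity and tail conditions. The latter reach $1-\Omega(\varepsilon)$ when an entropic potential is semiconcave uniformly in $\varepsilon$.

Less is known on manifolds. For smooth costs on compact manifolds, the method of Chiarini et al. (2024) gives $1-\Omega(\varepsilon^2)$. Berman (2020) showed that $\tilde{\mathcal O}(1/\varepsilon)$ iterations approximate the unregularized potentials in settings such as the torus, using regularity theory for smooth marginals. On a general manifold, however, optimal maps can be discontinuous even between smooth positive densities. Log-concavity is of no help either, since convex functions on a closed manifold are constant.

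| Assumption on $\mu$ | Source | Cost | Contraction factor |
|---|---|---|---|
| Poincaré inequality | Theorem 6(a) | Lipschitz | $1-\Omega(\varepsilon^2)$ |
| Assumption 1 | Theorem 6(b) | Lipschitz, semiconcave | $1-\Omega(\varepsilon)$ |
| Assumption 1, $M$ closed | Theorem 7 | Heat kernel | $1-\Omega(\varepsilon)$ |
| Bounded log-density on a convex body | Corollary 8 | Bounded, semiconcave | $1-\Omega(\varepsilon)$ |
| $\tilde{\mathcal O}(\varepsilon^{-d})$ samples under Assumption 1, $M$ closed | Theorem 9 | Heat kernel or geodesic | $1-\Omega(\varepsilon)$ |
| Log-Sobolev and a curvature bound on $\mathbb R^d$ | Theorem 10 | Quadratic | $1-\Omega(\varepsilon)$ after burn-in |

**Table 1:** Per-iteration rates in KL divergence. The marginal $\nu$ is sub-Gaussian in the last row and arbitrary in the others.

This leaves the following question open:

> *Does Sinkhorn's algorithm contract at the rate $1-\Omega(\varepsilon)$ on a general manifold, with no convexity of the marginals and no regularity of the transport map?*

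We show that it does. Theorem 5 bounds the contraction factor of every iteration in terms of the relaxation times of a family of two-step Gibbs samplers. Theorems 6 and 7 show that these times are $\mathcal O(1/\varepsilon)$. As far as we know, these are the first rates of optimal order on general manifolds. They also improve the Euclidean theory. For instance, Corollary 8 replaces $\varepsilon^2$ by $\varepsilon$ in the bounded log-density theorem of Chizat et al. (2024), from the first iteration and with no added hypothesis. Section 5 treats empirical marginals, and Section 6 treats unbounded marginals and lower bounds. Table 1 lists the results, and the proofs are in the appendices.

## 2 Preliminaries

Throughout, $M$ is a smooth, complete, connected manifold of dimension $d$ without boundary. It is *closed* if it is also compact, and then $D$ denotes its diameter. We write $\nabla$, $\mathrm{Hess}$, $\Delta$, $\mathrm{dist}$ and $\mathrm{vol}$ for the Riemannian gradient, Hessian, Laplacian, distance and volume.

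**Definition 1 (KL divergence).** $\mathrm{KL}(\rho\|\rho')=\int\log\frac{d\rho}{d\rho'}\,d\rho$ if $\rho\ll\rho'$, and $+\infty$ otherwise.

**Definition 2 (Functional inequalities).** An absolutely continuous probability measure $\rho$ on $M$ satisfies a Poincaré inequality with constant $C_P$, or a log-Sobolev inequality (LSI) with constant $C$, if respectively

$$\mathrm{Var}_\rho(f)\le C_P\int|\nabla f|^2d\rho,\qquad \mathrm{Ent}_\rho(f^2)\le 2C\int|\nabla f|^2d\rho$$

for all bounded Lipschitz $f$.

An LSI implies a Poincaré inequality with $C_P=C$. For a centered measure on $\mathbb R^d$, it also implies $\int e^{\langle x,z\rangle}d\rho\le e^{C|z|^2/2}$ (Bakry et al., 2014). Since $\mathrm{Var}_\rho(f)=\min_t\int(f-t)^2d\rho$, we have

$$\rho\le a\rho'\quad\Longrightarrow\quad \mathrm{Var}_\rho(f)\le a\,\mathrm{Var}_{\rho'}(f).\tag{2}$$

We always assume that $c$ is measurable and that $|c(x,y)|\le c_1(x)+c_2(y)$ with $c_1\in L^1(\mu)$ and $c_2\in L^1(\nu)$. Then (1) has a unique solution. Its density with respect to $\mu\otimes\nu$ is $e^{\varphi(x)+\psi(y)-c(x,y)/\varepsilon}$ for some real-valued $\varphi,\psi$ (Nutz, 2021).

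### 2.1 Curvature and Semiconcavity

For $\xi\ge0$, a function $f$ is *$\xi$-semiconcave* if $t\mapsto f(\gamma(t))-\xi t^2/2$ is concave along every unit-speed geodesic $\gamma$. On any compact set, such a function is a uniform limit of smooth, uniformly Lipschitz functions $f_n$ with $\mathrm{Hess}\,f_n\preceq(\xi+o(1))g$ (Greene and Wu, 1979).

We call a cost $G$-Lipschitz or $\xi$-semiconcave if $c(\cdot,y)$ has that property for every $y$. On a closed manifold, the *geodesic cost* $\frac12\mathrm{dist}^2$ is $D$-Lipschitz. If the sectional curvatures are at least $-\kappa^2$, it is $\xi$-semiconcave with $\xi=\kappa D\coth(\kappa D)$ (Cordero-Erausquin et al., 2001).

### 2.2 The Heat Kernel

Let $p_\varepsilon(x,y)$ be the kernel of $e^{\varepsilon\Delta/2}$. The *heat-kernel cost* is $c=-\varepsilon\log p_\varepsilon$. With this cost, (1) is the static Schrödinger bridge problem for Brownian motion on $M$.

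**Fact 3 (Hamilton, 1993).** *Let $M$ be closed with $\mathrm{Ric}\succeq-Kg$ and $K\ge0$. Let $u>0$ solve $\partial_tu=\Delta u$ for $t>0$. Then*

$$\partial_t\log u\ \ge\ e^{-2Kt}|\nabla\log u|^2-e^{2Kt}\frac d{2t}.$$

*If in addition $u\le A$, then $t|\nabla\log u|^2\le(1+2Kt)\log(A/u)$.*

## 3 Sinkhorn's Algorithm and Its Gibbs Samplers

Call a measure $m$ on $\mathcal Y$ *admissible* if $Z_m(x)=\int e^{-c(x,y)/\varepsilon}m(dy)$ lies in $(0,\infty)$ for $\mu$-almost every $x$. For such $m$, define

$$Q_m(dy|x)=\frac{e^{-c(x,y)/\varepsilon}\,m(dy)}{Z_m(x)},\qquad \pi_m(dx,dy)=\mu(dx)\,Q_m(dy|x),$$

and let $\nu_m$ be the second marginal of $\pi_m$. The optimal plan is $\pi^*=\pi_{m^*}$ with $m^*=e^\psi\nu$.

> **Algorithm 1: Sinkhorn's algorithm**
>
> Start from an admissible $m_0$ equivalent to $\nu$. For $k=0,1,2,\dots$
>
> **Step 1:** Form $\pi_k=\pi_{m_k}$ and its second marginal $\nu_k$.
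>
> **Step 2:** Set $m_{k+1}=\frac{d\nu}{d\nu_k}\,m_k$.

**Step 1** rescales the kernel in $x$ so that the first marginal is $\mu$.

**Step 2** rescales it in $y$. The intermediate plan $\pi_{k+1/2}=\frac{d\nu}{d\nu_k}\pi_k$ has second marginal $\nu$. Its first marginal $\mu_k$ has density $Z_{m_{k+1}}/Z_{m_k}$ with respect to $\mu$. Hence $m_{k+1}$ is admissible and $\pi_{k+1}=\frac{d\mu}{d\mu_k}\pi_{k+1/2}$.

We measure the error by $\delta_k=\mathrm{KL}(\pi^*\|\pi_k)$ and assume $\delta_0<\infty$. If $c$ is bounded and $m_0=\nu$, then $\pi^*$ minimizes $\mathrm{KL}(\cdot\|\pi_0)$ over $\mathcal C(\mu,\nu)$, so

$$\delta_0\le \mathrm{KL}(\mu\otimes\nu\|\pi_0)\le\varepsilon^{-1}\sup_{x,y,y'}|c(x,y)-c(x,y')|.\tag{3}$$

Each plan $\pi_m$ has a two-step Gibbs sampler, which draws $x$ given $y$ and then $y$ given $x$. Its Dirichlet form is

$$\mathcal E_m(v)=\int\mathrm{Var}_{Q_m(\cdot|x)}(v)\,\mu(dx).$$

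For the heat-kernel cost and $m=\mathrm{vol}$, this chain is the proximal sampler of Lee et al. (2021), in the Riemannian form of Guan et al. (2025). We need to control it for all $m$ at once.

**Definition 4 (Relaxation time).** Let $\tau(m)\in[1,\infty]$ be the smallest constant such that $\mathrm{Var}_{\nu_m}(v)\le\tau(m)\,\mathcal E_m(v)$ for all bounded measurable $v$. Let $\tau=\tau(\mu,c)$ be the supremum of $\tau(m)$ over admissible $m$.

The number $\tau$ does not depend on $\nu$. It is unchanged if a function of $x$ alone, or of $y$ alone, is added to $c$.

## 4 Linear Convergence Rates

### 4.1 Rates from Relaxation Times

The following result is proved in Appendix A.

**Theorem 5.** *Suppose $\tau<\infty$. For any two equivalent admissible measures $m,m'$,*

$$\mathrm{KL}(\pi_m\|\pi_{m'})\le\tau\,\mathrm{KL}(\nu_m\|\nu_{m'}).\tag{4}$$

*Consequently, for every $\nu$ and every $k\ge0$,*

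$$\delta_{k+1}\le(1-1/\tau)\,\delta_k.$$

Thus $\lceil\tau\log(\delta_0/\delta)\rceil$ iterations give accuracy $\delta$. The step from (4) to a linear rate is due to Aubin-Frankowski et al. (2022), whose constant is exponential in $1/\varepsilon$.

Chizat et al. (2024) interpolate linearly between dual potentials. The second marginal is hard to control along that path, and comparing variances along it introduces a term of order $\varepsilon^{-2}$. We interpolate linearly between marginals instead. Along this path the variance inequality integrates to (4) with no loss.

### 4.2 Rates with Lipschitz Semiconcave Costs

**Assumption 1.** There is a probability measure $\bar\mu=e^{-V}\mathrm{vol}$, with $V$ smooth, such that:

1. $\bar\mu$ satisfies a Poincaré inequality with constant $C_P$;
2. $\mathrm{Ric}+\mathrm{Hess}\,V\succeq-Lg$ for some $L\ge0$;
3. $a\le d\mu/d\bar\mu\le\beta a$ for some $a>0$ and $\beta\ge1$.

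We write $\Gamma=\sqrt{1+LC_P}$.

On a closed manifold with $\mathrm{Ric}\succeq-Kg$, every measurable density bounded away from $0$ and $\infty$ satisfies Assumption 1. One takes $V$ constant, $L=K$ and $C_P=1/\lambda_1$, where $\lambda_1$ is the spectral gap of $-\Delta$. The remaining results of this section are proved in Appendix B.

**Theorem 6.** *Let $c$ be $G$-Lipschitz.*

*(a) If $\mu$ satisfies a Poincaré inequality with constant $C_P$, then $\tau\le1+C_PG^2/\varepsilon^2$.*

*(b) If Assumption 1 holds and $c$ is $\xi$-semiconcave, then for every $\varepsilon>0$,*

$$\tau\le1+\frac\beta\varepsilon\Big(\xi C_P+G\sqrt{C_P}\,(1+\Gamma)\Big).$$

Part (b) covers the geodesic cost on every closed manifold. It also covers the quadratic cost on $\mathbb R^d$ when $\mathcal Y$ is a ball of radius $R$. After centering the ball, that cost is equivalent to $-\langle x,y\rangle$, so $G=R$ and $\xi=0$. For example, between a standard Gaussian and any data distribution in that ball,

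$$\delta_k\le\Big(1+\frac{\varepsilon}{2R}\Big)^{-k}\delta_0$$

in every dimension.

The proof rests on the Fisher information of the family $Q_m(\cdot|x)$. This can be of order $\varepsilon^{-2}$ near a discontinuity of the transport map, and the pointwise bound gives (a). Up to a semiconcavity term, however, the Fisher information is at most the Hessian of the $(G/\varepsilon)$-Lipschitz function $\log Z_m$. One integration by parts against a vector field in $H^1$ therefore reduces it to order $\varepsilon^{-1}$. The vector field comes from the $L^2$ duality method of Hörmander (1965); see also Barthe and Klartag (2020).

### 4.3 Rates with the Heat Kernel

For the heat kernel, a Ricci lower bound takes the place of semiconcavity.

**Theorem 7.** *Let $M$ be closed with $\mathrm{Ric}\succeq-Kg$, where $K\ge0$ and $K\varepsilon\le1$. Let $c$ be the heat-kernel cost, and let Assumption 1 hold. Then $c$ is $G$-Lipschitz with $G=\sqrt{17(D^2+d\varepsilon)}$, and*

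$$\tau\le1+\frac\beta\varepsilon\Big(C_P\big(3d+KG^2+G\|\nabla V\|_\infty\big)+2G\Gamma\sqrt{C_P}\Big).$$

Suppose the density of $\mu$ varies by a factor of at most $\beta$, and let $m_0=\nu$. By (3) and the symmetry of $p_\varepsilon$, we have $\delta_0\le GD/\varepsilon$. Hence, for small $\varepsilon$ and every $\nu$, accuracy $\delta$ is reached after

$$\mathcal O\Big(\frac1\varepsilon\log\frac1{\varepsilon\delta}\Big)$$

iterations. The implied constant depends only on $\beta,d,K,D$, because $d,K,D$ bound $\lambda_1$ from below (Li and Yau, 1980).

Related variance inequalities appear in the stability theory of unregularized transport. Kitagawa et al. (2025) glue local inequalities across charts of a manifold. Han and Zhu (2026) combine a heat-kernel regularization with heat-kernel estimates under a Ricci lower bound.

### 4.4 Rates on Convex Bodies

On convex bodies, Delalande (2022) and Chizat et al. (2024) derived variance inequalities from the Prékopa–Leindler inequality. The bound on $\tau$ below follows their argument. The resulting rate comes from Theorem 5.

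**Corollary 8.** *Let $\mu$ be supported on a convex body in $\mathbb R^d$ of diameter $D$, with a density that varies there by a factor of at most $\beta$. Let $0\le c\le c_\infty$ be $\xi$-semiconcave on this body. Then $\delta_{k+1}\le(1-1/\tau)\delta_k$ for every $\nu$ and $k\ge0$, with*

$$\tau\le1+e\beta\,(c_\infty+\xi D^2/2)/\varepsilon.$$

## 5 Implementation via Samples and Approximate Kernels

In practice, $\mu$ is replaced by an empirical measure and the kernel is evaluated approximately. An empirical measure never satisfies Assumption 1. Nevertheless, the relaxation time is stable under both changes, as we prove in Appendix C.

**Theorem 9.** *Let $M$ be closed and $c$ be $G$-Lipschitz. Suppose every open ball of radius $\varepsilon/(4G)$ has $\mu$-mass at least $q>0$. Let $\eta\in(0,1)$, and let $\hat\mu$ be the empirical measure of*

$$n\ge\frac{12}q\log\frac2{q\eta}$$

*independent samples from $\mu$. With probability at least $1-\eta$, for every $\zeta\ge0$ and every cost $\hat c$ with $|\hat c-c|\le\zeta\varepsilon$,*

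$$\tau(\hat\mu,\hat c)\le3e^{4+4\zeta}\,\tau(\mu,c).$$

Under Assumption 1, we may take $q$ of order $\varepsilon^d$. For the geodesic and heat-kernel costs, $\tilde{\mathcal O}(\varepsilon^{-d})$ samples and a constant-factor approximation of the kernel therefore suffice. The matrix scaling iteration then converges to the solution of the discrete problem at the rate $1-\Omega(\varepsilon)$. This holds simultaneously for all second marginals, including empirical ones, and the rate does not deteriorate as $n$ grows.

## 6 Unbounded Marginals and Optimality of the Rates

### 6.1 Rates under a Log-Sobolev Inequality

If $\nu$ has unbounded support, the cost $-\langle x,y\rangle$ is not uniformly Lipschitz. An LSI for $\mu$ compensates for this. The proof is in Appendix D.

**Theorem 10.** *Let $\mu=e^{-V}dx$ and $\nu$ be centered probability measures on $\mathbb R^d$, and let $c(x,y)=-\langle x,y\rangle$. Suppose that $V$ is smooth with $\mathrm{Hess}\,V\succeq-LI$ for some $L\ge0$, that $\mu$ satisfies an LSI with constant $C$, and that $\int e^{|y|^2/\sigma^2}d\nu\le e$. Start from $m_0(dy)=\nu(dy)/\int e^{\langle x,y\rangle/\varepsilon}\mu(dx)$, and set*

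$$W=\frac{C\sigma^2}{2\varepsilon^2},\qquad\tau_\infty=1+\frac{6(1+LC)\,\sigma\sqrt C}{\varepsilon},\qquad\tau_0=\tau_\infty\sqrt{1+W}.$$

*Then $\delta_0\le W$, and $\delta_{k+1}\le(1-1/\tau_0)\delta_k$ for all $k$. For $k\ge3W\tau_0$, we have $\delta_{k+1}\le(1-1/\tau_\infty)\delta_k$.*

Centering is without loss of generality for the quadratic cost, and $m_0$ is the result of one scaling step from the zero potential. Only the tails of $\nu$ are restricted, so it may be singular or have disconnected support. Unlike the results of Section 4, this theorem gives the optimal order only after $\mathcal O(\varepsilon^{-4})$ iterations.

### 6.2 Lower Bounds

Let $T$ be the Gibbs operator of the optimal plan:

$$Tv(y)=\mathbb E\big[\,\mathbb E[v(Y)|X]\,\big|\,Y=y\big],\qquad (X,Y)\sim\pi^*.$$

**Proposition 11.** *Let $v$ be bounded and not $\nu$-almost surely constant, with $Tv=\rho v$ and $\rho<1$. If $m_0=e^{tv}m^*$, then $\delta_k/\delta_0\to\rho^{2k}$ as $t\to0$, for every $k$. Such a $v$ exists in each of the following cases.*

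1. *$M$ is any closed manifold, $c$ is the heat-kernel cost, and $\mu=\nu$ is uniform. Here $\rho=e^{-\lambda_1\varepsilon}$.*
2. *$M=\mathbb R$, $c=-xy$, $\mu=\mathcal N(0,r^2)$, and $\nu$ is uniform on $\{\pm R\}$. Here $1-\rho\le\sqrt{2/\pi}\;\varepsilon/(Rr)$.*
3. *$M=\mathbb R$, $c=-xy$, $\mu$ has density proportional to $|x|^a$ on $[-1,1]$ with $0<a<1$, and $\nu$ is uniform on $\{\pm1\}$. Here $\mu$ satisfies an LSI, and $1-\rho=\mathcal O(\varepsilon^{1+a})$.*

The proof is in Appendix E. Case 1 shows that the order in Theorem 7 is optimal on every closed manifold. In case 2, Theorem 6(b) gives $\tau\le1+2Rr/\varepsilon$, so its dependence on $G\sqrt{C_P}/\varepsilon$ is sharp up to an absolute constant. Case 3 shows that the curvature condition cannot simply be dropped, and that the exponent $2$ in Theorem 6(a) is optimal.

## 7 Conclusion

We proved that Sinkhorn's algorithm contracts at the optimal rate $1-\Omega(\varepsilon)$ on every closed Riemannian manifold, for both the heat-kernel and geodesic costs. It suffices that one marginal has a density bounded above and below. The proof reduces the nonlinear iteration to a variance inequality for Gibbs samplers, and requires no regularity of the transport map.

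Three questions remain: (i) removing the burn-in from Theorem 10, (ii) extending Theorem 7 to non-compact manifolds, and (iii) reducing the sample size in Theorem 9 when $\nu$ is also regular.

## Appendix A: Proof of Theorem 5

For admissible $m$ and bounded measurable $\theta$, the measure $e^\theta m$ is admissible. Define

$$\Phi_m(\theta)=\int\log\Big(\int e^{\theta(y)}Q_m(dy|x)\Big)\mu(dx).$$

### A.1 Interpolation of marginals

Fix a measurable partition $C_1,\dots,C_n$ of $\mathcal Y$ with $m(C_i)>0$. Identify $\theta\in\mathbb R^n$ with the function equal to $\theta_i$ on $C_i$. Let $q(\theta)=(\nu_{e^\theta m}(C_i))_{i\le n}$ be the vector of cell masses.

**Lemma 12.** *Let $q_0=q(0)$, and let $q_1$ be a probability vector with positive entries. Suppose $\tau(e^\theta m)\le\bar\tau<\infty$ whenever $q(\theta)$ lies on the segment $[q_0,q_1]$. Then*

$$\langle\theta,q_1\rangle-\Phi_m(\theta)\le\bar\tau\,\mathrm{KL}(q_1\|q_0)\qquad\text{for all }\theta\in\mathbb R^n.$$

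**Proof.** The function $\Phi=\Phi_m$ is smooth on $\mathbb R^n$, and differentiation under the integral gives

$$\nabla\Phi(\theta)=q(\theta),\qquad\nabla^2\Phi(\theta)[v,v]=\mathcal E_{e^\theta m}(v).$$

The kernel is positive, so $Q_m(C_i|x)>0$ for all $i$ and $\mu$-almost every $x$. Hence $\nabla^2\Phi$ is positive definite on $\mathbf 1^\perp$. By bounded convergence, $\Phi(s\theta)/s\to\max_i\theta_i$ as $s\to\infty$.

Let $r=q_1-q_0$ and $q_t=q_0+tr$ for $t\in[0,1]$. The concave function $\theta\mapsto\langle\theta,q_t\rangle-\Phi(\theta)$ is invariant under adding constants to $\theta$. Since $q_t$ has positive entries, the function tends to $-\infty$ along every ray in $\mathbf 1^\perp$. It therefore has a unique maximizer $\theta_t\in\mathbf 1^\perp$, which satisfies $q(\theta_t)=q_t$. By the implicit function theorem $\theta_t$ is smooth in $t$, and $\theta_0=0$.

Let $F(t)$ be the maximum value. Then $F'(t)=\langle\theta_t,r\rangle$ and $F(0)=F'(0)=0$. Differentiating $q(\theta_t)=q_t$ gives $\nabla^2\Phi(\theta_t)\dot\theta_t=r$, so

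$$F''(t)=\langle\dot\theta_t,r\rangle=\mathcal E_{e^{\theta_t}m}(\dot\theta_t)\ge\bar\tau^{-1}\,\mathrm{Var}_{q_t}(\dot\theta_t).$$

Since $\sum_ir_i=0$, the Cauchy–Schwarz inequality gives

$$F''(t)^2=\langle\dot\theta_t,r\rangle^2\le\mathrm{Var}_{q_t}(\dot\theta_t)\sum_i\frac{r_i^2}{q_{t,i}}.$$

Combining the two displays,

$$F''(t)\le\bar\tau\sum_i\frac{r_i^2}{q_{t,i}}=\bar\tau\,\frac{d^2}{dt^2}\mathrm{KL}(q_t\|q_0).$$

The function $t\mapsto\mathrm{KL}(q_t\|q_0)$ and its derivative also vanish at $0$. Integrating twice yields $F(1)\le\bar\tau\,\mathrm{KL}(q_1\|q_0)$. ∎

### A.2 Reduction to simple functions

**Lemma 13.** *If $m,m'$ are equivalent and admissible, then*

$$\mathrm{KL}(\pi_m\|\pi_{m'})\le\sup_{\theta\ \mathrm{simple}}\Big\{\int\theta\,d\nu_m-\Phi_{m'}(\theta)\Big\}.$$

**Proof.** The expression in braces is continuous in the supremum norm, so we may allow all bounded $\theta$. Let $v=\log(dm/dm')$ and $\theta_n=\max(-n,\min(v,n))$.

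Fix $x$ with $Z_m(x),Z_{m'}(x)\in(0,\infty)$. Write $Q=Q_m(\cdot|x)$ and $Q'=Q_{m'}(\cdot|x)$, and let $Q^n$ be the probability measure proportional to $e^{\theta_n}Q'$. Then $Q$ is proportional to $e^{v-\theta_n}Q^n$. Both $\theta_n$ and $v-\theta_n$ are nondecreasing functions of $v$, so Chebyshev's association inequality gives $\int\theta_n\,dQ\ge\int\theta_n\,dQ^n$. Therefore

$$\int\theta_n\,dQ-\log\int e^{\theta_n}dQ'\ \ge\ \mathrm{KL}(Q^n\|Q')\ \ge\ 0.$$

Since $e^{\theta_n}\le1+e^v\in L^1(Q')$, we have $Q^n\to Q$ in total variation. Lower semicontinuity gives $\liminf_n\mathrm{KL}(Q^n\|Q')\ge\mathrm{KL}(Q\|Q')$. Integrate the display against $\mu$ and apply Fatou's lemma. ∎

### A.3 Contraction

**Proof of Theorem 5.** Let $\theta$ be simple. Partition $\mathcal Y$ into its level sets, ignoring null sets. Apply Lemma 12 to $m'$, with $q_1$ the cell masses of $\nu_m$. By the data processing inequality,

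$$\int\theta\,d\nu_m-\Phi_{m'}(\theta)\le\tau\,\mathrm{KL}(q_1\|q_0)\le\tau\,\mathrm{KL}(\nu_m\|\nu_{m'}).$$

Lemma 13 now gives (4).

The plans $\pi_k$ and $\pi_{k+1/2}$ have the same conditional law of $x$ given $y$. The plans $\pi_{k+1/2}$ and $\pi_{k+1}$ have the same conditional law of $y$ given $x$. Two applications of the chain rule yield

$$\delta_k=\mathrm{KL}(\nu\|\nu_k)+\mathrm{KL}(\mu\|\mu_k)+\delta_{k+1}.\tag{5}$$

By (4) with $m=m^*$ and $m'=m_k$, the first term on the right is at least $\delta_k/\tau$. ∎

## Appendix B: Bounds on the Relaxation Time

Fix an admissible $m$ and a bounded $v$. Write $\mathbb E_x$ and $\mathrm{Var}_x$ for the mean and variance under $Q_m(\cdot|x)$, and set $h(x)=\mathbb E_xv$. The law of total variance gives

$$\mathrm{Var}_{\nu_m}(v)=\mathcal E_m(v)+\mathrm{Var}_\mu(h).\tag{6}$$

It therefore suffices to bound $\mathrm{Var}_\mu(h)$.

In Sections B.1–B.3, the cost is $G$-Lipschitz. Put $\ell_y=-c(\cdot,y)/\varepsilon$ and $\Lambda=\log Z_m$. These functions are finite everywhere and $(G/\varepsilon)$-Lipschitz, and $h$ is bounded and Lipschitz. Define the score $s_y=\nabla\ell_y-\nabla\Lambda$. By Rademacher's theorem, Fubini's theorem and dominated convergence, for almost every $x$,

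$$\nabla\Lambda=\mathbb E_x\nabla\ell_y,\qquad\mathbb E_xs_y=0,\qquad\nabla h=\mathbb E_x\big[(v(y)-h(x))\,s_y\big].\tag{7}$$

### B.1 Duality

Let Assumption 1 hold, and let $\|\cdot\|$ be the $L^2(\bar\mu)$ norm, with the Hilbert–Schmidt norm on Hessians. Define

$$\mathrm{div}_{\bar\mu}w=\mathrm{div}\,w-\langle\nabla V,w\rangle,\qquad\mathcal Lu=\mathrm{div}_{\bar\mu}\nabla u.$$

Every $u\in C_c^\infty(M)$ satisfies

$$\|\nabla u\|\le\sqrt{C_P}\,\|\mathcal Lu\|,\qquad\|\mathrm{Hess}\,u\|\le\Gamma\,\|\mathcal Lu\|.\tag{8}$$

The first bound holds because $\|\nabla u\|^2=-\int(u-\int u\,d\bar\mu)\,\mathcal Lu\,d\bar\mu\le\sqrt{C_P}\|\nabla u\|\|\mathcal Lu\|$. The second follows from the first and the integrated Bochner formula

$$\|\mathcal Lu\|^2=\|\mathrm{Hess}\,u\|^2+\int(\mathrm{Ric}+\mathrm{Hess}\,V)(\nabla u,\nabla u)\,d\bar\mu.$$

For a vector field $w$, let $I(w)=\int\mathbb E_x\langle w,s_y\rangle^2\,d\bar\mu$ be the averaged Fisher information along $w$.

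**Lemma 14.** *If $I(\nabla u)\le B\|\mathcal Lu\|^2$ for all $u\in C_c^\infty(M)$, then $\tau(m)\le1+\beta B$.*

**Proof.** Integration by parts, (7) and the Cauchy–Schwarz inequality give

$$\Big|\int h\,\mathcal Lu\,d\bar\mu\Big|=\Big|\int\mathbb E_x\big[(v-h)\langle\nabla u,s_y\rangle\big]d\bar\mu\Big|\le\Big(B\int\mathrm{Var}_x(v)\,d\bar\mu\Big)^{1/2}\|\mathcal Lu\|.$$

The functions $\mathcal Lu$ are dense among the mean-zero functions in $L^2(\bar\mu)$. Indeed, if $f\in L^2(\bar\mu)$ is orthogonal to all of them, then $f$ is smooth and $\mathcal Lf=0$ by elliptic regularity. Testing against $\chi^2f$, for a compactly supported cutoff $\chi$, gives $\|\chi\nabla f\|\le2\|f\nabla\chi\|$. By completeness, we can let $\chi\uparrow1$ with $\|\nabla\chi\|_\infty\to0$. So $f$ is constant.

It follows that $\mathrm{Var}_{\bar\mu}(h)\le B\int\mathrm{Var}_x(v)\,d\bar\mu$. By (2) and Assumption 1,

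$$\mathrm{Var}_\mu(h)\le\beta a\,\mathrm{Var}_{\bar\mu}(h)\le\beta aB\int\mathrm{Var}_x(v)\,d\bar\mu\le\beta B\,\mathcal E_m(v).$$

Conclude with (6). ∎

### B.2 Lipschitz semiconcave costs

**Lemma 15.** *Let $c$ be Lipschitz and $\xi$-semiconcave. For $u\in C_c^\infty(M)$ and $w=\nabla u$,*

$$I(w)\le\frac\xi\varepsilon\|w\|^2+(1+\Gamma)\,\big\|\,|\nabla\Lambda|\,w\big\|\,\|\mathcal Lu\|.$$

**Proof.** Let $F_w=\nabla_ww+(\mathrm{div}_{\bar\mu}w)\,w$. For smooth $\ell$, we have $\mathrm{Hess}\,\ell(w,w)=w(w\ell)-(\nabla_ww)\ell$. For locally Lipschitz $\chi\ge0$, integration by parts gives

$$\int\chi\,\mathrm{Hess}\,\ell(w,w)\,d\bar\mu=-\int\langle w,\nabla\ell\rangle\langle w,\nabla\chi\rangle\,d\bar\mu-\int\chi\,\langle\nabla\ell,F_w\rangle\,d\bar\mu.$$

Apply this to the smooth approximations of $\ell_y$ from Section 2.1, on a neighborhood of the support of $w$. Their Hessians are at least $-(\xi/\varepsilon+o(1))g$, and their gradients converge weakly-$*$ in $L^\infty$. In the limit,

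$$\int\langle w,\nabla\ell_y\rangle\langle w,\nabla\chi\rangle\,d\bar\mu\le\int\chi\Big(\frac\xi\varepsilon|w|^2-\langle\nabla\ell_y,F_w\rangle\Big)d\bar\mu.$$

Choose $\chi=e^{\ell_y-\Lambda}$, so that $\nabla\chi=\chi s_y$, and integrate against $m(dy)$. Since $\chi\,m(dy)=Q_m(dy|x)$ and $\mathbb E_xs_y=0$, the left side becomes $I(w)$. By (7),

$$I(w)\le\frac\xi\varepsilon\|w\|^2-\int\langle\nabla\Lambda,F_w\rangle\,d\bar\mu.$$

Finally, $|F_w|\le|w|\,(|\mathrm{Hess}\,u|+|\mathcal Lu|)$. Apply the Cauchy–Schwarz inequality and (8). ∎

**Proof of Theorem 6.** For (a), every unit tangent vector $z$ satisfies $\mathbb E_x\langle z,s_y\rangle^2\le G^2/\varepsilon^2$. By (7), $|\nabla h|^2\le(G/\varepsilon)^2\,\mathrm{Var}_x(v)$ almost everywhere. Apply the Poincaré inequality to $h$ and use (6).

For (b), combine Lemma 15 with $|\nabla\Lambda|\le G/\varepsilon$ and (8). This gives the hypothesis of Lemma 14 with

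$$B=\varepsilon^{-1}\big(\xi C_P+G\sqrt{C_P}(1+\Gamma)\big),$$

which does not depend on $m$. ∎

### B.3 The heat-kernel cost

**Proof of Theorem 7.**

**Step 1: Derivative bounds.** Fix $y$ and let $f(t,x)=\log p_{2t}(x,y)$. Then Fact 3 applies to $e^f$, and $\ell_y=f(\varepsilon/2,\cdot)$. For $t\le\varepsilon/2$, we have $e^{2Kt}\le e$.

Join any two points by a geodesic $\gamma:[\varepsilon/4,\varepsilon/2]\to M$ of speed at most $4D/\varepsilon$. The first part of Fact 3 gives

$$\frac d{dt}f(t,\gamma(t))\ge e^{-2Kt}|\nabla f|^2-|\nabla f||\dot\gamma|-e^{2Kt}\frac d{2t}\ge-e\Big(\frac{|\dot\gamma|^2}4+\frac d{2t}\Big).$$

Integrating, we obtain

$$\max_M f(\varepsilon/4,\cdot)-\min_M f(\varepsilon/2,\cdot)\le e\,(D^2/\varepsilon+d).$$

Now apply the second part of Fact 3 to the solution started at time $\varepsilon/4$. By the maximum principle, we may take $\log A=\max_Mf(\varepsilon/4,\cdot)$. This gives

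$$|\nabla\ell_y|^2\le\frac4\varepsilon\cdot\frac32\cdot e\Big(\frac{D^2}\varepsilon+d\Big)\le\frac{G^2}{\varepsilon^2},$$

so $c$ is $G$-Lipschitz. Since $\Delta f=\partial_tf-|\nabla f|^2$, the first part of Fact 3 at $t=\varepsilon/2$ also gives

$$-\Delta\ell_y\le(1-e^{-K\varepsilon})|\nabla\ell_y|^2+\frac{e^{K\varepsilon}d}\varepsilon\le\frac{KG^2+3d}\varepsilon.$$

**Step 2: Fisher information.** Here $m$ is finite and $\Lambda$ is smooth. Differentiating $\Lambda$ twice gives $\Delta\Lambda=\mathbb E_x\Delta\ell_y+\mathbb E_x|s_y|^2$. For $w=\nabla u$, it follows that

$$I(w)\le\int|w|^2\,\mathbb E_x|s_y|^2\,d\bar\mu\le\frac{KG^2+3d}\varepsilon\|w\|^2+\int|w|^2\Delta\Lambda\,d\bar\mu.$$

After integration by parts, the last term is

$$-\int\big\langle\nabla\Lambda,\ \nabla|w|^2-|w|^2\nabla V\big\rangle\,d\bar\mu\le\frac G\varepsilon\Big(2\|w\|\,\|\mathrm{Hess}\,u\|+\|\nabla V\|_\infty\|w\|^2\Big).$$

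Apply (8) and Lemma 14. ∎

### B.4 Convex bodies

**Proof of Corollary 8.** Let $\mathcal X$ be the convex body and $x_0\in\mathcal X$. Subtracting $\xi|x-x_0|^2/2$ from $c$ makes it concave in $x$ and leaves $Q_m$ unchanged. Then

$$\Lambda_t(x)=\log\int e^{tv(y)-c(x,y)/\varepsilon}\,m(dy)$$

is jointly convex in $(t,x)$. The oscillation of $\Lambda_0$ is at most $B=(c_\infty+\xi D^2/2)/\varepsilon$.

By Prékopa's theorem, $t\mapsto\log\int_{\mathcal X}e^{-\Lambda_t/B}dx$ is concave. Let $\tilde\mu\propto e^{-\Lambda_0/B}dx$ on $\mathcal X$. The second derivative at $t=0$ is

$$B^{-2}\,\mathrm{Var}_{\tilde\mu}(h)-B^{-1}\int\mathrm{Var}_x(v)\,d\tilde\mu\le0.$$

The density $d\mu/d\tilde\mu$ varies by a factor of at most $e\beta$. As in Lemma 14, we get $\mathrm{Var}_\mu(h)\le e\beta B\,\mathcal E_m(v)$. Apply (6) and Theorem 5. ∎

## Appendix C: Proof of Theorem 9

Take a maximal $\varepsilon/(2G)$-separated subset of $M$ and its Voronoi partition. Each cell $C_i$ has diameter at most $\varepsilon/G$ and contains an open ball of radius $\varepsilon/(4G)$. So each cell has mass at least $q$, and there are at most $1/q$ cells. By the Chernoff bound, with probability at least $1-(2/q)e^{-nq/12}\ge1-\eta$,

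$$\tfrac12\mu(C_i)\le\hat\mu(C_i)\le\tfrac32\mu(C_i)\qquad\text{for all }i.$$

Work on this event, and set $\tilde\mu=\sum_i\hat\mu(C_i)\,\mu(\cdot|C_i)$. All the problems considered below have the same admissible measures, because $Z_m$ is finite either everywhere or nowhere.

We have $\frac12\mu\le\tilde\mu\le\frac32\mu$, and $Q_m$ does not depend on the first marginal. By (2) and (6),

$$\tau(\tilde\mu,c)-1\le3\,(\tau(\mu,c)-1).$$

Next, couple $X\sim\tilde\mu$ and $\hat X\sim\hat\mu$ so that they lie in the same cell. Then $|\hat c(\hat X,y)-c(X,y)|\le(1+\zeta)\varepsilon$ for all $y$. For every $m$, the two conditional laws of $y$ are therefore within a factor $e^{2+2\zeta}$ of each other. The same holds for the two second marginals. By (2), the Dirichlet forms and the variances are each within this factor. Hence

$$\tau(\hat\mu,\hat c)\le e^{4+4\zeta}\tau(\tilde\mu,c)\le3e^{4+4\zeta}\tau(\mu,c).\qquad∎$$

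## Appendix D: Proof of Theorem 10

Assumption 1 holds with $\bar\mu=\mu$, $\beta=1$ and $C_P=C$. Let $f(y)=e^{|y|^2/(2\sigma^2)}$.

**Step 1: Relaxation time under a moment bound.** Let $m$ be admissible with bounded support, and suppose $\log\int f\,d\nu_m\le b$. On the support of $m$, the cost is Lipschitz and $0$-semiconcave. Since $\varepsilon\nabla\Lambda=\mathbb E_x[y]$, Jensen's inequality gives

$$\int e^{\varepsilon^2|\nabla\Lambda|^2/(2\sigma^2)}d\mu\le e^b.$$

Let $w=\nabla u$ with $u\in C_c^\infty$. We use the variational formula for entropy, then the LSI for $|w|$, and then (8):

$$\frac{\varepsilon^2}{2\sigma^2}\big\|\,|\nabla\Lambda|\,w\big\|^2\le\mathrm{Ent}_\mu(|w|^2)+b\|w\|^2\le2C\|\mathrm{Hess}\,u\|^2+b\|w\|^2\le C(2\Gamma^2+b)\|\mathcal Lu\|^2.$$

Lemmas 14 and 15 yield

$$\tau(m)\le1+\frac{(1+\Gamma)\,\sigma\sqrt{2C(2\Gamma^2+b)}}\varepsilon.\tag{9}$$

Since $\Gamma\ge1$, the right side is at most $\tau_\infty$ when $b=2$, and at most $\tau_0$ when $b=2+W/2$.

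**Step 2: Initialization.** Let $N(y)=\int e^{\langle x,y\rangle/\varepsilon}d\mu$. Then $0\le\log N(y)\le C|y|^2/(2\varepsilon^2)$. Jensen's inequality gives $\int|y|^2d\nu\le\sigma^2$, so $\int\log N\,d\nu\le W$.

We have $\int Z_{m_0}d\mu=1$, so $m_0$ is admissible. Since $\nu$ is centered, Jensen's inequality also gives $Z_{m_0}\ge e^{-W}$. Hence

$$\frac{d\nu_0}{d\nu}(y)=\frac1{N(y)}\int\frac{e^{\langle x,y\rangle/\varepsilon}}{Z_{m_0}(x)}\,d\mu\le e^W.$$

The functions $\log Z_{m_0}$ and $\log N$ are integrable under $\mu$ and $\nu$ respectively. So $\pi^*$ minimizes $\mathrm{KL}(\cdot\|\pi_0)$ over couplings, and

$$\delta_0\le\mathrm{KL}(\mu\otimes\nu\|\pi_0)=\int\log N\,d\nu+\int\log Z_{m_0}\,d\mu\le W.$$

**Step 3: Moments of the iterates.** If $\nu_k\le e^W\nu$, then $\pi_{k+1/2}\ge e^{-W}\pi_k$, so $\mu_k\ge e^{-W}\mu$. It follows that $\pi_{k+1}\le e^W\pi_{k+1/2}$, and hence $\nu_{k+1}\le e^W\nu$. By induction, this bound holds for all $k$.

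Let $t_k=\|\nu_k-\nu\|_{TV}$, the total mass of $(\nu_k-\nu)_+$. By the Cauchy–Schwarz inequality,

$$\int f\,d\nu_k\le\int f\,d\nu+\Big(t_k\int f^2d\nu_k\Big)^{1/2}\le\sqrt e\,\Big(1+\sqrt{t_ke^W}\Big).$$

Define

$$b_k=\tfrac12+\log\max\Big\{\int f\,d\nu,\int f\,d\nu_k\Big\}.$$

Then $b_k\le2+W/2$ always. If $\delta_k\le e^{-2W}$, Pinsker's inequality gives $t_k\le e^{-W}$, and then $b_k\le2$.

**Step 4: Truncation.** Let $\bar\tau_k$ be the right side of (9) at $b=b_k$. Fix a simple $\theta$ and a ball $S$ centered at the origin with $\nu(S)>0$. Let $m^S$ be the restriction of $m_k$ to $S$, and let $\nu^S=\nu(\cdot|S)$.

Conditioning on a sublevel set of $f$ cannot increase the mean of $f$. Applying this to $\nu$ and to each $Q_{m_k}(\cdot|x)$ gives

$$\int f\,d\nu^S\le\int f\,d\nu,\qquad\int f\,d\nu_{m^S}\le\int f\,d\nu_k.$$

Partition $S$, up to null sets, into finitely many cells of positive measure on which $\theta$ is constant and $\log f$ oscillates by at most $1/2$. Consider a probability measure on these cells whose cell masses lie on the segment between those of $\nu^S$ and $\nu_{m^S}$. Its integral of $f$ is at most $e^{b_k}$. By (9) and Lemma 12,

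$$\int\theta\,d\nu^S-\Phi_{m^S}(\theta)\le\bar\tau_k\,\mathrm{KL}(\nu^S\|\nu_{m^S})\le\bar\tau_k\int\log\frac{d\nu^S}{d\nu_k}\,d\nu^S.$$

The last step uses $\nu_{m^S}\ge\nu_k$ on $S$.

Let $S\uparrow\mathbb R^d$. The left side tends to $\int\theta\,d\nu-\Phi_{m_k}(\theta)$ by bounded convergence. The right side tends to $\bar\tau_k\mathrm{KL}(\nu\|\nu_k)$, which is finite by (5). Lemma 13 now gives $\delta_k\le\bar\tau_k\mathrm{KL}(\nu\|\nu_k)$, and (5) gives $\delta_{k+1}\le(1-1/\bar\tau_k)\delta_k$.

**Step 5: The two rates.** We always have $\bar\tau_k\le\tau_0$, so $\delta_k\le We^{-k/\tau_0}$. For $k\ge3W\tau_0$, this is at most $e^{-2W}$, and then $\bar\tau_k\le\tau_\infty$. ∎

## Appendix E: Proof of Proposition 11

Write $m_k=e^{\theta_k}m^*$, and take expectations under $\pi^*$. Then $d\pi_k/d\pi^*=e^{\theta_k(Y)}/\mathbb E[e^{\theta_k(Y)}|X]$, so

$$\theta_{k+1}(Y)=-\log\mathbb E\Big[\frac1{\mathbb E[e^{\theta_k(Y)}|X]}\,\Big|\,Y\Big],\qquad\delta_k=\mathbb E\log\mathbb E[e^{\theta_k(Y)}|X]-\mathbb E\,\theta_k(Y).$$

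Taylor expansion gives

$$\theta_{k+1}=T\theta_k+\mathcal O(\|\theta_k\|_\infty^2),\qquad\delta_k=\tfrac12\mathcal E_{m^*}(\theta_k)+\mathcal O(\|\theta_k\|_\infty^3).$$

For fixed $k$, it follows that $\theta_k=t\rho^kv+\mathcal O(t^2)$ in $L^\infty$. Since $\mathcal E_{m^*}(v)=(1-\rho)\mathrm{Var}_\nu(v)>0$, we obtain $\delta_k/\delta_0\to\rho^{2k}$.

In case 1, $m^*$ is uniform and $T=e^{\varepsilon\Delta}$. Take $v$ to be an eigenfunction of $-\Delta$ with eigenvalue $\lambda_1$.

In cases 2 and 3, $m^*$ is uniform on $\{\pm R\}$ by symmetry, with $R=1$ in case 3. The mean-zero functions are spanned by $v(y)=\operatorname{sign}(y)$, which is therefore an eigenfunction of $T$. Since $\mathbb E[v|X=x]=\tanh(Rx/\varepsilon)$,

$$1-\rho=\int\operatorname{sech}^2(Rx/\varepsilon)\,\mu(dx).$$

In case 2, bound the density by $1/(r\sqrt{2\pi})$ and use $\int_{\mathbb R}\operatorname{sech}^2=2$. In case 3, the density is $\varrho(x)=\frac{1+a}2|x|^a$, and the substitution $x=\varepsilon z$ gives $1-\rho=\mathcal O(\varepsilon^{1+a})$.

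It remains to check the LSI in case 3. For Lipschitz $f$ on $[-1,1]$, the Cauchy–Schwarz inequality gives

$$(\operatorname{osc}f)^2\le\Big(\int_{-1}^1\frac{dx}\varrho\Big)\int|f'|^2d\mu,$$

and the first factor is finite because $a<1$. Let $\bar f=f-\int f\,d\mu$. Rothaus's inequality (Bakry et al., 2014) states that $\mathrm{Ent}_\mu(f^2)\le\mathrm{Ent}_\mu(\bar f^2)+2\mathrm{Var}_\mu(f)$. Since $|\bar f|\le\operatorname{osc}f$, the right side is at most $3(\operatorname{osc}f)^2$. ∎
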